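\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{bound}{Bound}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\def\eps{\epsilon}
\def\la{\lambda}
\def\ce{\mathfrak{C}}
\DeclareMathOperator\E{E}
\let\P\relax
\DeclareMathOperator\P{P}

\begin{document}
\title{On the extremal mappings in Marton's inner bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evaluating Marton's inner bound for a broadcast channel leads to maximizing $I(U;Y)+I(V;Z)-I(U;V)$ at a fixed input distribution, where $X$ may be taken to be a function of $(U,V)$. Gohari, Nair and Anantharam showed that the table of an optimal function cannot have both a constant row and a constant column. We strengthen this theorem. Suppose that the transition probabilities and the optimal value are positive, and that repeated rows and columns have been merged. Then the cells that avoid any given input symbol form at most eight connected components, whatever the alphabet sizes, and at most three if that symbol fills a row or a column. We do not know whether these constants are the best possible. We also prove two sharp results in the converse direction. First, a table occurs inside an optimal table, for some positive channel with distinguishable inputs, if and only if it satisfies the known generalization of the XOR condition. Second, for $n=5$ and every $n\ge7$ there are an $n$-input channel and an input distribution for which $U$ and $V$ both need $n$ letters. The bound $|\Uc|+|\Vc|\le|\Xc|+1$, known for the associated concave envelope, can fail at a fixed input distribution for every $|\Xc|\ge3$.
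\end{abstract}

\section{Introduction}
In a two-receiver discrete memoryless broadcast channel \cite{cov72}, an input $X$ produces outputs $Y$ and $Z$ according to a law $q(y,z|x)$, and each receiver wants its own message. All alphabets here are finite and logarithms are natural. The standard single-letter achievable region is the following.

\begin{bound}[Marton \cite{mar79}]
A rate pair is achievable if
\begin{align*}
R_1&<I(U,W;Y),\qquad R_2<I(V,W;Z),\\
R_1+R_2&<\min\{I(W;Y),I(W;Z)\}+I(U;Y|W)\\
&\quad+I(V;Z|W)-I(U;V|W)
\end{align*}
for some $(U,V,W)\to X\to(Y,Z)$.
\end{bound}

Huang, Liu and Liu \cite{hll26} recently showed that this region can be smaller than the capacity region. Our concern is its evaluation. For each value of $W$, the sum-rate calls for
\[
T(X):=\max_{p(u,v|x)}F,\quad F:=I(U;Y)+I(V;Z)-I(U;V).
\]
It suffices to take $|\Uc|,|\Vc|\le|\Xc|$ and $X=f(U,V)$ \cite{goa12}. We regard $f$ as a table with rows $u$ and columns $v$. We call $f$ \emph{extremal} if it comes from a maximizer in which every letter of $U$ and $V$ has positive probability. A channel is \emph{positive} if $q(y|x),q(z|x)>0$ for all $x,y,z$. It is \emph{irreducible} if no two inputs have the same pair of output marginals.

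Bringing back $W$ gives, for $\la\in[0,1]$ and $\bar\la=1-\la$,
\begin{align*}
G:={}&\la I(W;Y)+\bar\la I(W;Z)+I(U;Y|W)\\
&+I(V;Z|W)-I(U;V|W).
\end{align*}
At a fixed $p(x)$, the maximum of $G$ is $\la H(Y)+\bar\la H(Z)$ plus the upper concave envelope $\ce[-\la H(Y)-\bar\la H(Z)+T(X)]$.

We ask which tables can be extremal. The first part of the paper excludes new families of tables, and the second constructs channels that force prescribed ones.

\subsection{Necessary conditions}
For binary inputs the answer is known.

\begin{theorem}[\cite{nwg10}]\label{th:bin}
If $|\Xc|=2$, then $T(X)=\max\{I(X;Y),I(X;Z)\}$.
\end{theorem}

The proof rules out the tables XOR and AND, and both exclusions have been carried to larger alphabets. Gohari, El Gamal and Anantharam \cite{gea14} treated XOR; we recall their condition in Section~\ref{se:pat}. Gohari, Nair and Anantharam treated AND.

\begin{theorem}[{\cite[Theorem 2]{gna12}}]\label{th:and}
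For a positive channel with $T(X)>0$, no extremal table has a row and a column that are both filled with one symbol $x_0$.
\end{theorem}

The hypothesis $T(X)>0$ is implicit in \cite{gna12}. Anantharam, Gohari and Nair \cite{agn19} later proved that $|\Uc|+|\Vc|\le|\Xc|+1$ suffices for computing the concave envelope. Their argument perturbs $p(x)$, so it does not apply to $T(X)$ at a general input distribution.

Our main result, Theorem~\ref{th:main}, holds at every input distribution under the hypotheses of Theorem~\ref{th:and}. Merge repeated rows and columns, and arrange the table as diagonal blocks on a background of $x_0$'s. We show that there are at most eight blocks, and at most two if some row or column is filled with $x_0$. Theorem~\ref{th:and} is the first of the three assertions of Theorem~\ref{th:main}.

\subsection{Sufficient conditions}
The XOR condition is local, in that it forbids certain sub-tables. The AND condition involves entire rows and columns. One may hope for a local form of it, or for other local obstructions. Gohari, Liu and Nair \cite{gln25} conjectured that, for the envelope, each symbol may be assumed to occupy a rectangle. Liu and Huang \cite{lh26} refuted this with computer-certified ternary examples, whose optimal table is, up to relabeling,
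\begin{equation}\label{eq:lh}
\begin{pmatrix}1&0\\0&2\end{pmatrix}.
\end{equation}

Theorem~\ref{th:pat} settles the local question. Every table that satisfies the condition of \cite{gea14} is a sub-table of every extremal table, for a suitable positive channel on a larger alphabet and a suitable $p(x)$. The same holds for the envelope with $0<\la<1$. So there is no further local obstruction.

Theorem~\ref{th:bin} can also be read as the bound $|\Uc|+|\Vc|\le|\Xc|+1$ at every fixed $p(x)$. Theorem~\ref{th:card} shows that this bound holds for no alphabet with $|\Xc|\ge3$. For $|\Xc|=5$ and $|\Xc|\ge7$, it shows that the two bounds $|\Uc|,|\Vc|\le|\Xc|$ of \cite{goa12} are tight simultaneously.

Throughout, $\phi(t)=t\log t$ and
\[
\eta(s,t)=\phi(s+t)-\phi(s)-\phi(t).
\]

\section{Necessary conditions: beyond the AND case}
\subsection{A bound on the number of blocks}
\begin{definition}
For a table $f$ and a symbol $x_0$, let $\Gamma(x_0)$ be the bipartite graph on the rows and columns in which $u$ and $v$ are adjacent when $f(u,v)\ne x_0$. A connected component that contains an edge is a \emph{block}. Every other component is an isolated vertex, that is, a row or column filled with $x_0$.
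\end{definition}

Identical rows, or identical columns, of an extremal table can be merged without loss \cite[Lemma 1]{gna12}.

\begin{theorem}\label{th:main}
Suppose that the channel is positive and $T(X)>0$. Let $f$ be an extremal table with no repeated rows or columns. Then for every symbol $x_0$:
\begin{enumerate}
\item[(a)] $\Gamma(x_0)$ has at most one isolated vertex;
\item[(b)] if it has an isolated vertex, it has at most two blocks;
\item[(c)] it has at most eight components.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) excludes
\[
\begin{pmatrix}1&0&0\\0&2&0\\0&0&3\\0&0&0\end{pmatrix},
\]
and part (c) excludes a $9\times9$ table with distinct symbols on the diagonal and $0$ elsewhere. Neither is excluded by Theorem~\ref{th:and} or by the XOR condition. If each diagonal entry is replaced by a $2\times2$ block of new symbols, the tables are still excluded, although they then satisfy $|\Uc|+|\Vc|\le|\Xc|+1$.
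\end{remark}

The proof uses the perturbation method of \cite{goa12,nwg10}. The product form in Step 1 follows from the first-derivative condition of \cite{gea14}, and Step 4 extends the perturbation of \cite{gna12}. The additional ingredients are two operations that change the table itself: overlaying two rows (Step 3) and merging two blocks (Lemma~\ref{le:merge}).

\begin{proof}
Assume that $\Gamma(x_0)$ has at least two components. A cell whose row and column lie in different components contains $x_0$. Since $p(x)$ is fixed, $F$ differs by a constant from
\[
S=\sum_{u,y}\phi(p(u,y))+\sum_{v,z}\phi(p(v,z))-\sum_{u,v}\phi(p(u,v)).
\]
All $p(u,y)$ and $p(v,z)$ are positive. So are all $p(u,v)$, since moving mass $\eps$ into an empty cell would gain $\eps\log(1/\eps)-O(\eps)$. In this section $\E$ denotes expectation under $q(y,z|x_0)$.

\emph{Step 1: a normal form.}
Mass can be moved in either direction between two cells containing $x_0$. Hence
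\[
\E\log p(u,Y)+\E\log p(v,Z)-\log p(u,v)
\]
has the same value on all such cells. Take probability vectors
\[
\mu_u\propto e^{\E\log p(u,Y)},\qquad \nu_v\propto e^{\E\log p(v,Z)}.
\]
There is then a constant $\kappa>0$ such that
\[
p(u,v)=\kappa\mu_u\nu_v\,r(u,v),
\]
where $r(u,v)=1$ whenever $f(u,v)=x_0$. Define the row and column \emph{ratios}
\[
\ell_u(y)=\frac{p(u,y)}{\kappa\mu_u q(y|x_0)},\qquad
k_v(z)=\frac{p(v,z)}{\kappa\nu_v q(z|x_0)}.
\]
By the choice of $\mu$ and $\nu$, there are constants $a,b$ with
\begin{equation}\label{eq:ab}
\E\log\ell_u=a\ \text{ for all }u,\qquad \E\log k_v=b\ \text{ for all }v.
\end{equation}
We also have
\begin{equation}\label{eq:ell}
\ell_u(y)-1=\sum_v\nu_v\Big(r(u,v)\frac{q(y|f(u,v))}{q(y|x_0)}-1\Big),
\end{equation}
and only the columns in the component of $u$ contribute. The same holds for $k_v$ with rows and columns exchanged.

Let $\bar\mu_i$ and $\bar\nu_i$ be the total weights of the rows and of the columns of component $i$. By \eqref{eq:ell}, a row of block $i$ has $\ell_u>1-\bar\nu_i$. An isolated row has $\ell_u\equiv1$, which forces $a=0$. Likewise an isolated column forces $b=0$.

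\emph{Step 2: rearrangements.}
Give the cell $(u,v)$ the \emph{label} $(f(u,v),r(u,v))$ and the \emph{area} $\mu_u\nu_v$. A \emph{rearrangement} is any labeled table, with probability vectors as row and column weights, in which each label has the same total area as before. With the same $\kappa$, it defines a distribution with the same $p(x)$. Substituting the definitions into $S$, the terms in $\log\mu_u$ and $\log\nu_v$ cancel, and
\begin{equation}\label{eq:J}
F=\text{const}+\kappa\sum_u\mu_u\E\phi(\ell_u)+\kappa\sum_v\nu_v\E\phi(k_v).
\end{equation}
The constant depends only on $\kappa$, $p(x)$ and $\sum\mu_u\nu_v\phi(r(u,v))$. It is therefore the same for all rearrangements.

\emph{Step 3: first derivatives.}
Put $e_0=\E\log q(Y|x_0)+\E\log q(Z|x_0)+\log\kappa+1$. By \eqref{eq:ab}, adding mass $t$ to a cell containing $x_0$ changes $S$ by $t(e_0+a+b)+o(t)$. Adding a new row filled with $x_0$, with cell masses $t\nu_v$, changes $S$ by $t(e_0+b)+o(t)$. Moving mass from the cell to the new row cannot increase $S$. Thus $a\ge0$, and similarly $b\ge0$.

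Now let $u,u'$ be rows of different blocks. Reduce both of their weights by $\eps$, and add two rows of weight $\eps$. The first copies the labels of $u$ on the columns of its block, copies those of $u'$ on the columns of its block, and has $(x_0,1)$ elsewhere. The second has $(x_0,1)$ throughout. This is a rearrangement, and it leaves every $k_v$ unchanged. The new rows have ratios $\ell_u+\ell_{u'}-1$ and $1$. By \eqref{eq:J}, $F$ changes by $\kappa\eps\E c(\ell_u,\ell_{u'})$, where
\[
c(s,t)=\phi(s+t-1)-\phi(s)-\phi(t).
\]
Next delete the second new row and put its mass $\kappa\eps$ into one of the original cells containing $x_0$. By the previous paragraph this gains $\kappa\eps a+o(\eps)$. Optimality gives
\begin{equation}\label{eq:overlay}
\E c(\ell_u,\ell_{u'})\le-a.
\end{equation}

\emph{Step 4: second derivatives.}
Choose a number $s_i$ for each component, subject to
\begin{equation}\label{eq:con}
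\sum_i\bar\mu_is_i=\sum_i\bar\nu_is_i=0.
\end{equation}
For $u$ in component $i$ and $v$ in component $j$, add $\eps\kappa\mu_u\nu_v(s_j-s_i)$ to $p(u,v)$. Only cells containing $x_0$ change. The mass of row $u$ changes by $-\eps\kappa\mu_us_i$, that of column $v$ changes by $\eps\kappa\nu_vs_j$, and $p(x)$ is preserved. The second derivative of $-\sum\phi(p(u,v))$ is $-\kappa\sum_i(\bar\mu_i+\bar\nu_i)s_i^2$. Adding the other two sums in $S$, optimality gives
\begin{equation}\label{eq:hess}
\sum_i(D_i+D_i')s_i^2\le0,
\end{equation}
where
\[
D_i=\sum_{u\in i}\mu_u\E\Big[\frac1{\ell_u}-1\Big],\quad
D_i'=\sum_{v\in i}\nu_v\E\Big[\frac1{k_v}-1\Big].
\]
Let $g(t)=1/t-1+\log t$, which is nonnegative and vanishes only at $t=1$. By \eqref{eq:ab},
\begin{equation}\label{eq:g}
\E[1/\ell_u-1]=\E g(\ell_u)-a.
\end{equation}
In particular, $a=0$ implies $D_i\ge0$ for all $i$, and $b=0$ implies $D_i'\ge0$ for all $i$. Isolated vertices have $D_i=D_i'=0$.

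\emph{Step 5: proof of (a).}
Suppose that there are both an isolated row and an isolated column. Then $a=b=0$. Set $s_i=1$ on all other components, and choose the two remaining values to satisfy \eqref{eq:con}. By \eqref{eq:hess} and \eqref{eq:g}, all ratios are identically $1$. Then $I(U;Y)=I(V;Z)=0$, contradicting $T(X)>0$. This argument allows repeated rows and columns. Two isolated rows, or two isolated columns, would be repeated. This proves (a).

\emph{Step 6: proof of (b).}
By symmetry, let the isolated vertex be a row, so that $a=0$. Its value $s_i$ can be used to meet the first constraint in \eqref{eq:con}, and it affects neither the second constraint nor \eqref{eq:hess}. Only one linear constraint on the blocks remains, so at most one block has $D_i+D_i'>0$. Every other block has $D_i'\le0$, because $D_i\ge0$. By Lemma~\ref{le:merge} below, there is at most one such block.

\emph{Step 7: proof of (c).}
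By (a) and (b) we may assume that there is no isolated vertex. Since \eqref{eq:con} consists of two linear constraints, at most two blocks have $D_i+D_i'>0$. If $a=0$, Lemma~\ref{le:merge} shows, as in Step 6, that there is at most one other block. The case $b=0$ is symmetric.

Let $a,b>0$. Suppose that four blocks have $D_i\le0$. By \eqref{eq:g} each contains a row $u_i$ with $\E g(\ell_{u_i})\le a$. Together with \eqref{eq:overlay}, this gives
\[
\E\Big[\sum_{i<j}c(\ell_{u_i},\ell_{u_j})+\frac32\sum_ig(\ell_{u_i})\Big]\le-6a+6a=0.
\]
For every $y$ we have $\sum_i(1-\ell_{u_i}(y))^+<\sum_i\bar\nu_i\le1$. Lemma~\ref{le:four} now forces $\ell_{u_i}\equiv1$, which contradicts $a>0$.

So at most three blocks have $D_i\le0$. By symmetry at most three have $D_i'\le0$. Every remaining block has $D_i+D_i'>0$, and the total is at most $3+3+2=8$.
\end{proof}

\subsection{Two lemmas}
The first lemma keeps the notation above. Its proof uses only Steps 1, 2 and 5.

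\begin{lemma}\label{le:merge}
If $a=0$, then at most one block has $D_i'\le0$.
\end{lemma}

\begin{proof}
Suppose that blocks $1$ and $2$ both have $D_i'\le0$. For $\omega$ with $\max(\bar\nu_1,\bar\nu_2)<\omega\le\bar\nu_1+\bar\nu_2$, put $\theta_i=\bar\nu_i/\omega<1$ and rearrange as follows.
\begin{itemize}
\item Replace the columns of the two blocks by pairs $(v,v')$, with $v$ in block $1$ and $v'$ in block $2$. The pair has weight $\omega\nu_v\nu_{v'}/(\bar\nu_1\bar\nu_2)$.
\item Multiply the weights of the rows of block $i$ by $\theta_i$. In column $(v,v')$, a row of block $1$ gets its old label from column $v$, and a row of block $2$ gets its old label from column $v'$. All other rows get $(x_0,1)$.
\item Give the unused row weight, and the unused column weight if there is any, to a new row and a new column labeled $(x_0,1)$ throughout.
\end{itemize}
Each old cell inside a block keeps its area, so this is a rearrangement. By \eqref{eq:ell}, a row of block $i\in\{1,2\}$ now has ratio $1+(\ell_u-1)/\theta_i$. Column $(v,v')$ has ratio $1+\theta_1(k_v-1)+\theta_2(k_{v'}-1)$. The other old ratios are unchanged.

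First take $\omega=\bar\nu_1+\bar\nu_2$, so that $\theta_1+\theta_2=1$. Write $L_i=\log(1/\theta_i)>0$. By \eqref{eq:ell} and its counterpart for columns,
\[
M_i:=\sum_{u\in i}\mu_u\E[\ell_u-1]=\sum_{v\in i}\nu_v\E[k_v-1],
\]
since both sums equal $\sum_{u,v\in i}\mu_u\nu_v(r(u,v)-1)$.

For the rows, consider $h(s)=e^{-s}\phi(1+e^s(\ell-1))$ on $[0,L_i]$. We have $h'(0)=\ell-1-\log\ell$ and $h''(s)=e^{-s}g(1+e^s(\ell-1))$. Hence
\[
\theta_i\phi\Big(1+\frac{\ell-1}{\theta_i}\Big)-\phi(\ell)\ge L_i(\ell-1-\log\ell),
\]
strictly unless $\ell=1$. Since $a=0$, the row sum in \eqref{eq:J} increases by at least $L_1M_1+L_2M_2$.

For the columns, the representation
\[
\eta(s,t)=\int_0^1\Big(\frac1{1/t+\tau/s}+\frac1{1/s+\tau/t}\Big)d\tau
\]
shows that $\eta$ is strictly convex as a function of $(1/s,1/t)$. Its tangent plane at $(s,t)=(\theta_1,\theta_2)$ gives, for $t_1,t_2>0$,
\[
\eta(\theta_1t_1,\theta_2t_2)\ge\sum_i\theta_iL_i(2-1/t_i).
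\]
As $\phi(\theta_it_i)=\theta_i\phi(t_i)-\theta_iL_it_i$, this reads
\begin{align*}
&\phi(\theta_1t_1+\theta_2t_2)-\theta_1\phi(t_1)-\theta_2\phi(t_2)\\
&\qquad\ge-\sum_i\theta_iL_i\big[(t_i-1)+(1/t_i-1)\big],
\end{align*}
strictly unless $t_1=t_2=1$. Apply this to $(k_v,k_{v'})$ and sum with the new column weights. The column sum in \eqref{eq:J} changes by at least $-\sum_iL_i(M_i+D_i')$.

Altogether $F$ increases by at least $-\kappa\sum_iL_iD_i'\ge0$. Optimality forces equality throughout, so all ratios in the two blocks are identically $1$.

Now repeat the rearrangement with $\omega<\bar\nu_1+\bar\nu_2$. All new ratios are again $1$, so $F$ is unchanged. The result is a maximizer with both a row and a column filled with $x_0$, which Step 5 excludes.
\end{proof}

The second lemma is elementary and is proved in Appendix~A.

\begin{lemma}\label{le:four}
If $\ell_1,\dots,\ell_4>0$ and $\sum_i(1-\ell_i)^+<1$, then
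\[
\Psi:=\sum_{i<j}c(\ell_i,\ell_j)+\frac32\sum_ig(\ell_i)\ge0,
\]
with equality only if every $\ell_i$ equals $1$.
\end{lemma}

\section{Sufficient conditions}
We now construct channels whose maximizers have a prescribed structure. From here on $\E$ is expectation under the joint law.

\subsection{Selecting maximizers in stages}
Fix $p(x)$, let $n=|\Xc|$, and write $G_q$ for the functional $G$ of a channel $q$. We treat two problems together. In the envelope problem $W$ is free. In the problem defining $T(X)$, $W$ is constant and $G_q=F$.

Any finite distribution $p(w,u,v,x)$ can be reduced to at most $n$ letters of $W$, and at most $n$ letters of $U$ and of $V$ for each $w$, without lowering $G_q$ and \emph{without enlarging its support}. This is the argument of \cite{goa12}, which we recall. For fixed conditional laws given $W$, the functional is affine in $p(w)$, and $p(x)$ imposes $n$ linear constraints. So $n$ of the letters of $W$ suffice. If $U$ has more than $n$ letters given $W=w$, choose $L\ne0$ with $\E[L(U)|X,W=w]=0$, and multiply the conditional law by $1+\eps L(u)$. Then $H(U,V)-H(U,Y)$ is affine in $\eps$ and $-H(V,Z)$ is convex. One may therefore move $\eps$ until a letter disappears. The same applies to $V$.

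Let $K_0$ be the compact set of distributions with marginal $p(x)$ on these bounded alphabets. Call a function \emph{admissible} on a compact set $K\subseteq K_0$ if it is a uniform limit on $K$ of functions $\gamma G_q+\gamma'$ with $\gamma>0$. If one of two channels is chosen at random and both receivers are told which, their functionals are averaged. Hence admissible functions are closed under positive linear combinations, as well as under uniform limits.

\begin{lemma}\label{le:select}
For $j=1,\dots,r$, let $\Phi_j$ be admissible on $K_{j-1}$, and let $K_j$ be its set of maximizers there. Let $O\supseteq K_r$ be open in $K_0$. Then there is a positive irreducible channel $q$ such that every maximizer of $G_q$ on $K_0$ lies in $O$.
\end{lemma}

\begin{proof}
By compactness, the property of having all maximizers in $O$ survives a small uniform perturbation of a continuous function. Call $j$ \emph{good} if some $G_q$ has this property on $K_j$. Clearly $r$ is good.

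Suppose that $j\ge1$ is good, with channel $q$. As $\eps\downarrow0$, every limit point of maximizers of $\Phi_j+\eps G_q$ on $K_{j-1}$ lies in $K_j$ and maximizes $G_q$ there. So for small $\eps$ all these maximizers lie in $O$. Since $\Phi_j+\eps G_q$ is admissible on $K_{j-1}$, the index $j-1$ is good. By induction $0$ is good. A small perturbation then makes the channel positive and irreducible.
\end{proof}

\subsection{The XOR condition is the only local obstruction}\label{se:pat}
Let $\xi$ be an $m\times m'$ table, and let $\Ac$ be the set of symbols appearing in it. A table $f$ \emph{contains} $\xi$ if there are distinct rows $u_1,\dots,u_m$ and distinct columns $v_1,\dots,v_{m'}$ with $f(u_i,v_j)=\xi(i,j)$.

\begin{definition}
The table $\xi$ is \emph{additive} if there are real numbers $\alpha_{ix},\beta_{jx}$ such that, for all $i,j$, the symbol $\xi(i,j)$ is the unique maximizer of $\alpha_{ix}+\beta_{jx}$ over $x\in\Ac$.
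\end{definition}

The \emph{profile} of a table is the vector counting the occurrences of each symbol in each row and in each column. The XOR condition \cite[Theorem 1]{gea14} states that, for a positive irreducible channel, the profile of an extremal table is not a convex combination of the profiles of other tables of the same size. By the separating hyperplane theorem, a table has this property exactly when it uniquely maximizes some sum $\sum_{i,j}(\alpha_{i,\xi(i,j)}+\beta_{j,\xi(i,j)})$. This is the same as being additive.

\begin{theorem}\label{th:pat}
Fix $\la\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item[(i)] The table $\xi$ is additive.
\item[(ii)] Some extremal table of some positive irreducible channel contains $\xi$.
\item[(iii)] For some positive irreducible channel with $|\Ac|+m+m'+1$ inputs and some $p(x)$, every extremal table contains $\xi$.
\item[(iv)] For some positive irreducible channel with $|\Ac|+m+m'+1$ inputs and some $p(x)$, every maximizer of $G$ at $p(x)$ with $X=f_W(U,V)$ has a value $w$ for which $f_w$ contains $\xi$.
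\end{enumerate}
\end{theorem}

\begin{proof}
Maximizers with a deterministic input exist, and in (iv) each $f_w$ is extremal for $p(x|w)$. So each of (iii) and (iv) implies (ii). Sub-tables of additive tables are additive, so (ii) implies (i) by the XOR condition. We prove that (i) implies (iv). The same proof with $W$ constant gives (iii).

Adding constants, assume $\alpha_{ix},\beta_{jx}\ge0$. Border $\xi$ with a row $0$ and a column $0$. In each border cell $(i,j)$ put a new symbol, also called $(i,j)$. Let $\Bc$ be the set of these symbols, $\Xc=\Ac\cup\Bc$ and $N=(m+1)(m'+1)$. The \emph{reference distribution} has constant $W$, independent uniform $U$ and $V$, and $X$ given by the bordered table. It defines $p(x)$. We apply Lemma~\ref{le:select} in three stages.

\emph{Stage 1.} A channel with constant outputs gives $\Phi_1=-I(U;V|W)$. Thus $K_1$ consists of the distributions with $U$ and $V$ independent given $W$.

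\emph{Stage 2.} Let the input $(i,j)\in\Bc$ produce $(Y,Z)=(i,j)$ with probability $\delta$. In all other cases let both outputs be a blank $*$. Let $E_i$ be the event that $X$ is a border symbol of row $i$, and $E_j'$ the event that it is a border symbol of column $j$. The blank contributes $O(\delta^2)$ to each mutual information, uniformly. Hence $G_q/\delta$ converges uniformly on $K_1$ to
\[
\Phi_2=\sum_{x\in\Bc}p(x)\E\Big[\log\frac{\rho_x(W,U,V)}{p(W,U,V)}\,\Big|\,X=x\Big],
\]
where, for $x=(i,j)$,
\[
\rho_x(w,u,v)=p(w|E_i)^{\la}p(w|E_j')^{\bar\la}\,p(u|w,E_i)\,p(v|w,E_j').
\]
The total mass of $\rho_x$ is at most $1$, with equality only if $p(w|E_i)=p(w|E_j')$ for all $w$. Write
\[
\frac{\rho_x}{p(w,u,v)}=\frac{\rho_x}{p(w,u,v|x)}\cdot\frac{p(x|w,u,v)}{p(x)}.
\]
By Jensen's inequality, each conditional expectation in $\Phi_2$ is at most $\log(1/p(x))$. Equality holds exactly when $p(w,u,v|x)=\rho_x$ and $p(x|w,u,v)=1$ on the support of $\rho_x$. The reference distribution attains equality for all $x\in\Bc$. Hence these conditions describe $K_2$.

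Consider a point of $K_2$. The border connects all rows and columns, so $p(w|x)$ is the same distribution $\sigma(w)$ for all $x\in\Bc$. Fix $w$ with $\sigma(w)>0$, and let $R_i$ and $C_j$ be the supports of $p(u|w,E_i)$ and $p(v|w,E_j')$. Given $W=w$, the event $X=(i,j)$ is the rectangle $R_i\times C_j$. Therefore
\[
\P(R_i|w)\P(C_j|w)=\frac{\sigma(w)}{Np(w)},\qquad(i,j)\in\Bc.
\]
The rectangles $R_i\times C_0$ are disjoint, so the $R_i$ are disjoint and equally likely. The same holds for the $C_j$. The left side is thus at most $1/N$, and $\sigma(w)\le p(w)$. Summing over $w$ gives $\sigma(w)=p(w)$ for all $w$. It follows that the $R_i$, and also the $C_j$, form a partition into equally likely parts.

So on $K_2$ there are indices $I=I(W,U)$ and $J=J(W,V)$ that are independent and uniform given $W$. Moreover $X=(I,J)$ when $IJ=0$, and $X\in\Ac$ otherwise.

\emph{Stage 3.} Let $(i,j)\in\Bc$ produce $(Y,Z)=(i,j)$ with probability one. Let $x\in\Ac$ produce $Y=i$ with probability $\delta\alpha_{ix}$ for $1\le i\le m$, and $Y=*$ otherwise. Define $Z$ in the same way from $\beta$. At $\delta=0$, the functional $G_q$ is constant on $K_2$.

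Given $W$, every output has probability at least $1/N$ at $\delta=0$. So $H(Y)$ and $H(Y|W)$ change by $O(\delta)$. Given $(W,U)$ with $I=0$, nothing changes. Given $(W,U)$ with $I\ge1$, the outputs $I$ and $*$ have probabilities bounded away from zero, and each other output $i\ge1$ has probability $\delta\E[\alpha_{iX}\one_{X\in\Ac}|W,U]$. Consequently $H(Y|W,U)$ increases by
\[
\delta\log(1/\delta)\,\E\Big[\one_{X\in\Ac}\sum_{i\ge1,\,i\ne I}\alpha_{iX}\Big]+O(\delta),
\]
uniformly on $K_2$. The same holds for $Z$. The expectation with the sum taken over all $i\ge1$ is fixed by $p(x)$. Dividing by $\delta\log(1/\delta)$, we see that
\[
\Phi_3=\E\big[\one_{X\in\Ac}(\alpha_{IX}+\beta_{JX})\big]
\]
is admissible on $K_2$. By additivity, its maximizers are the points with $X=\xi(I,J)$ whenever $IJ\ne0$. The reference distribution is one of them.

Let $O$ be the set of distributions for which there are $w$, distinct $u_i$ and distinct $v_j$ with $p(w,u_i,v_j,\xi(i,j))>0$ for all $i,j\ge1$. It is open and contains $K_3$, so Lemma~\ref{le:select} supplies the channel. A maximizer on larger alphabets reduces to one in $K_0$ without enlarging its support, so it too contains $\xi$.
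\end{proof}

\begin{remark}
The AND table is additive. So is every square table with distinct nonzero symbols on the diagonal and $0$ elsewhere. In both cases give $0$ the score $0$, and give each other symbol the score $1$ in its own row and column and $-2$ in the others. Hence Theorems~\ref{th:and} and~\ref{th:main} have no local versions. Taking $\xi$ as in \eqref{eq:lh} shows without numerical work that rectangular tables do not suffice for the envelope, although it uses eight inputs where \cite{lh26} uses three.
\end{remark}

\subsection{Tightness of the cardinality bounds}
\begin{theorem}\label{th:card}
For every $n\ge3$ there are a positive channel with $|\Xc|=n$ and a distribution $p(x)$ such that every pair $(U,V)$ attaining $T(X)$ has $|\Uc|\ge n$ and $|\Vc|\ge2$. If $n=5$ or $n\ge7$, they can be chosen so that also $|\Vc|\ge n$.
\end{theorem}

\begin{proof}
The case $n=3$ is in Appendix~B. For $n\ge4$, let $X$ be uniform on $\mathbb Z_n$. Put $A_x=\{x,x+1\}$ and $B_x=x+B_0$, where
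\[
B_0=\begin{cases}
\{0,2,\dots,n-3\},&n\text{ odd},\\
\{0,3\}\cup\{6,8,\dots,n-2\},&n\ge8\text{ even},\\
\{0,2,\dots,n-2\},&n\in\{4,6\}.
\end{cases}
\]
The cyclic gaps of $B_0$ are all $2$ or $3$, and at least one is $2$. In the first two cases the gaps of length $3$ form a single run, so the $n$ sets $B_x$ are distinct. In the last case there are two distinct sets. We need three facts.
\begin{enumerate}
\item $|A_x\cap B_{x'}|\le1$, because no gap equals $1$.
\item If $x\ne x'$, then $A_x\cup A_{x'}$ contains two elements of some $B_t$. If $d=x'-x$ is $\pm1$, use a gap of length $2$. Otherwise the differences $d-1,d,d+1$ all occur in the union and are nonzero, and one of them lies in $B_0$.
\item If $B_x\ne B_{x'}$, then $B_x\cup B_{x'}$ contains some $A_t$, because every point outside $B_x$ is adjacent to $B_x$.
\end{enumerate}

\emph{Stage 1.} The noiseless channel gives
\[
\Phi_1=H(X)-I(U;V|X)-H(X|U,V).
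\]
Thus $K_1$ consists of the distributions with $U\to X\to V$ and $H(X|U,V)=0$. On $K_1$, the supports of $p(x|u)$ and $p(x|v)$ share at most one symbol. Also, for every channel,
\begin{align*}
F&=H(X)-I(U;X|Y)-I(V;X|Z)\\
&=\text{const}+H(X|U,Y)+H(X|V,Z).
\end{align*}

\emph{Stage 2.} For each ordered pair $(x,x')$ with $x'\in A_x\setminus\{x\}$, create an output of $Y$. It is produced by $x$ with probability $\delta/(2n)$, by $x'$ with probability $1/(2n)$, and by no other input. With the remaining probability, $Y$ reveals $X$. Define $Z$ in the same way from the sets $B_x$, and let $L$ be the total number of pairs in the two lists. On $K_1$, $F$ is a positive affine function of
\begin{align*}
\Phi_2=\frac1{\delta\log(1/\delta)}\Big[&\sum_{(x,x')}\sum_u\eta\big(\delta p(u|x),p(u|x')\big)\\
&+\sum_{(x,x')}\sum_v\eta\big(\delta p(v|x),p(v|x')\big)\Big],
\end{align*}
where each sum runs over its own list.

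From $\eta(s,t)=s\log(1+t/s)+t\log(1+s/t)$ we get, for $0<\delta<1$,
\[
\eta(\delta s,t)\le\delta\log(1/\delta)\,s\one_{t>0}+\delta(s+t).
\]
For fixed $s,t$ we also get $\eta(\delta s,t)/(\delta\log(1/\delta))\to s\one_{t>0}$ as $\delta\to0$. Let $M$ be the sum of the $L$ probabilities $\P\{p(U|x')>0\mid X=x\}$ and $\P\{p(V|x')>0\mid X=x\}$, taken over the respective lists. Then $\Phi_2\le M+2L/\log(1/\delta)$ on $K_1$, and $\Phi_2\to M$ pointwise.

Choose $U,V\in\mathbb Z_n$ conditionally independent given $X$, with $p(u|x)>0$ exactly when $x\in A_u$ and $p(v|x)>0$ exactly when $x\in B_v$. We can do so with $\P(U=x|X=x)$ and $\P(V=x|X=x)$ both above $1-1/L$. This distribution lies in $K_1$ by fact 1, and it has $M>L-1$. Fix $\delta$ small enough. Then every maximizer of $\Phi_2$ on $K_1$ also has $M>L-1$.

For such a maximizer, the union bound gives for each $x$ a letter $u_x$ whose conditional law of $X$ has support containing $A_x$. It also gives a letter $v_x$ whose support contains $B_x$. If $u_x=u_{x'}$ with $x\ne x'$, then by fact 2 this letter shares two symbols with some $v_t$, which is impossible on $K_1$. In the same way, fact 3 gives $v_x\ne v_{x'}$ whenever $B_x\ne B_{x'}$.

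Every point of $K_2$ therefore has the required numbers of letters of positive probability. This is an open condition, and Lemma~\ref{le:select} supplies the channel. The reduction to $K_0$ only deletes letters, so the conclusion holds for all maximizers.
\end{proof}

\section{Conclusion}
For positive channels with $T(X)>0$, the exclusion of the AND pattern is part of a bound on the number of blocks that does not depend on the alphabets. Such restrictions are necessarily global, since every additive table can be forced as a sub-table. For $|\Xc|=5$ and $|\Xc|\ge7$, no structural result valid for all channels and input distributions can lower the bounds $|\Uc|,|\Vc|\le|\Xc|$.

Two questions remain. We have not determined the best constants in parts (b) and (c) of Theorem~\ref{th:main}; the table \eqref{eq:lh} shows that two blocks can occur. We also do not know whether $|\Uc|=|\Vc|=|\Xc|$ can be necessary when $|\Xc|\in\{3,4,6\}$.

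\appendix

\subsection{Proof of an inequality for four numbers}
We prove Lemma~\ref{le:four}. The hypothesis gives $\ell_i+\ell_j>1$ for $i\neq j$, so $\Psi$ is defined. Suppose that $\ell_1\ge6$, and put $w=1/\ell_1$. Since $\sum_j(1-\ell_j)^+<1$,
\begin{align*}
\frac{\partial\Psi}{\partial\ell_1}&=\sum_{j\ne1}\log\big(1+(\ell_j-1)w\big)+\frac32w(1-w)\\
&\ge\log(1-w)+\frac32w(1-w)\\
&\ge\frac{w}{1-w}\Big(\frac32(1-w)^2-1\Big)>0.
\end{align*}
We may therefore assume that all $\ell_i\le6$.

Next, $c(s,t)\ge\log s\log t$ whenever $s,t>0$ and $s+t>1$. Indeed, the difference vanishes when $s=1$ or $t=1$, and its mixed partial derivative is
\[
\frac{(s-1)(t-1)}{st(s+t-1)}.
\]
The oriented integral of this expression over the rectangle with corners $(1,1)$ and $(s,t)$ is nonnegative.

Put $t_i=\log\ell_i$. The function
\[
g(e^t)/t^2=\int_0^1(1-s)e^{-st}\,ds
\]
is decreasing. It equals $1/2$ at $t=0$, and it exceeds $0.298>2/7$ at $t=\log6$. Let $P=\sum_it_i^+$ and $Q=\sum_i(-t_i)^+$. Then
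\[
\Psi\ge\frac12(P-Q)^2+\frac14\sum_{t_i<0}t_i^2-\frac1{14}\sum_{t_i>0}t_i^2,
\]
strictly if $P>0$. If $P=0$, the right side is positive unless all $t_i$ vanish. If $P>0$, at most three of the $t_i$ are negative, and so
\[
\Psi>\frac{(P-Q)^2}2+\frac{Q^2}{12}-\frac{P^2}{14}\ge0
\]
by the Cauchy--Schwarz inequality. \hfill$\square$

\subsection{A ternary counterexample}
We prove Theorem~\ref{th:card} for $n=3$. Let $p(0)=0.02$, $p(1)=0.24$ and $p(2)=0.74$. The first stage is $\Phi_1=-I(U;V)$, so $K_1$ consists of the independent pairs.

For $h:\Xc\to[0,\infty)$, let $Y=1$ with probability $\delta h(X)$ and $Y=0$ otherwise, and let $Z$ be constant. Dividing $F$ by $\delta$ and letting $\delta\to0$ shows that
\[
\Lambda^U_h=\E\phi\big(\E[h(X)|U]\big)
\]
is admissible on $K_1$. So is the analogous function $\Lambda^V_h$. Write $\Lambda^U_x$ and $\Lambda^V_x$ when $h$ is the indicator of $x$, and take
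\[
\Phi_2=\sum_{x=1}^2(\Lambda^U_x+\Lambda^V_x).
\]
Up to a constant, the term for $x$ is $p(x)$ times the left side of
\begin{align*}
&D(p(u|x)\|p(u))+D(p(v|x)\|p(v))\\
&\qquad\le D(p(u,v|x)\|p(u)p(v))\le\log(1/p(x)).
\end{align*}
Equality holds throughout exactly when $\{X=x\}$ is a rectangle $R_x\times C_x$. This is possible for $x=1,2$ simultaneously, so it describes $K_2$. Put $\mu_x=\P(U\in R_x)$ and $\nu_x=\P(V\in C_x)$, so that $\mu_x\nu_x=p(x)$.

On $K_2$ we have $\Lambda^U_x=p(x)\log\nu_x$ and $\Lambda^V_x=p(x)\log(p(x)/\nu_x)$. Hence $\log\nu_x$ and $-\log\nu_x$ are both admissible there. With $h(0)=\delta$, $h(1)=0$ and $h(2)=1$, we have, uniformly on $K_2$,
\[
\Lambda^V_h+\Lambda^U_2=\text{const}-\delta\log(1/\delta)\P(X=0,V\notin C_2)+O(\delta).
\]
Therefore
\[
\Phi_3=\log\nu_1-6\log\nu_2+12\P(X=0,V\in C_2)
\]
is admissible on $K_2$. The two rectangles are disjoint, which leaves two cases.

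If $R_1\cap R_2=\emptyset$, then $\mu_2\le0.76$ and $\nu_2\ge74/76$. Thus
\[
\Phi_3\le6\log(76/74)+0.24<0.41.
\]

If $C_1\cap C_2=\emptyset$, then $\nu_1\le1-\nu_2$ and $\nu_2\in[0.74,0.76]$. Thus
\[
\Phi_3\le\log(1-\nu_2)-6\log\nu_2+12(\nu_2-0.74).
\]
The right side is strictly concave on this interval. Its derivative vanishes at $\nu_2=3/4$, where its value exceeds $0.45$. This value is attained by the table
\[
\begin{pmatrix}1&2\\0&2\\0&0\end{pmatrix}
\]
with $p(u)=(72,2,1)/75$ and $p(v)=(1,3)/4$.

Every point of $K_3$ therefore has $\nu_2=3/4$, $\mu_1=72/75$ and $\mu_2=74/75$. So $V$ is not constant. The numbers $\mu_1,\mu_2\in(0,1)$ are neither equal nor complementary, so $U$ takes at least three values. These conditions on the numbers of letters are open, and Lemma~\ref{le:select} completes the proof. \hfill$\square$

\end{document}
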